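# Learning Hierarchical Dictionaries in Polynomial Time without Feature Absorption

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders fail systematically when one feature can be active only if another is: the direction learned for the child absorbs that of the parent. Nested, nonnegative features also violate the hypotheses of the known polynomial-time algorithms for overcomplete dictionary learning. We show that such features can nevertheless be learned. In our model, the features form an unknown forest, each child is switched on independently when its parent is on, and the magnitudes are positive and possibly constant. For incoherent dictionaries with any number of atoms and polynomially growing sparsity, we recover the forest and every atom with polynomial time and sample complexity. No labels, initialization or genericity assumptions are needed. The method treats the hierarchy as a linear structural equation model observed through measurement error. We also characterize the equivalence class that sparsity alone identifies.

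## 1. Introduction

Dictionary learning seeks a matrix $A$ from samples $y\approx Ax$ with sparse $x$. It is the problem that sparse autoencoders are trained to solve on the activations of neural networks. Many features of interest are hierarchical: "poodle" is active only when "dog" is. Such features lead to *absorption*, in which the learned child direction contains the parent direction and the learned parent fails to fire (Chanin et al., 2024). This raises the question of whether any efficient method can recover hierarchical features in the overcomplete setting.

The classical guarantees do not answer it. Arora et al. (2014, 2015) and Agarwal et al. (2017) require nearly independent supports. Barak et al. (2015) require small mixed moments and vanishing odd moments. Awasthi and Vijayaraghavan (2018) allow many arbitrary supports, but their efficient algorithm also needs samples with random supports, and symmetric coefficients. Even the uniqueness theorem of Garfinkle and Hillar (2019) requires each atom to be isolated by an intersection of supports, which nesting prevents.

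Work aimed at hierarchies has produced tree-structured penalties (Jenatton et al., 2011) and nested autoencoders (Bussmann et al., 2025), without recovery guarantees. Dorrell (2026) derives the instability of hierarchical features from optimality conditions. Zhang et al. (2026) obtain a phase boundary for absorption, and Plascencia (2026) studies nested supports experimentally. Peng et al. (2026) prove uniqueness and recovery results for efficient or optimal dictionaries. To our knowledge, no polynomial-time recovery algorithm was known for nested nonnegative features in an overcomplete dictionary with growing sparsity.

Our starting point is the analysis of causal discovery under measurement error by Yang et al. (2024). They read an ordered grouping of the variables from nested supports and confine the remaining ambiguity to the choice of a center in each star-shaped group. Once the centers are fixed, a triangular inversion turns total effects into direct effects. Hierarchical features have the same form: the on/off indicators follow a linear structural equation model, and the coefficients are noisy measurements of the indicators. Yang et al. assume that the mixing matrix can be recovered, for example by independent component analysis (ICA). Here the noise terms are dependent, so most of our work goes into recovering that matrix, one star at a time.

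We prove two results. First, with continuous magnitudes, sparsity identifies each atom exactly up to the addition of its ancestors. Second, if the dictionary is incoherent, the atoms and the forest can be recovered in polynomial time. The algorithm uses two known tools: cumulant-based ICA (see Goyal et al., 2014), and the overlapping clustering of Arora et al. (2014) and Agarwal et al. (2017). The new step shows that the Perron vector of a subtree's covariance detects the root of that subtree. This gives essentially exact labels, so errors do not accumulate with depth.

Section 2 defines the model, Section 3 states the results, and Section 4 gives the algorithm. Section 5 treats random dictionaries, and Section 6 discusses limitations. Proofs are in the appendix.

## 2. Model Description

**Notation.** The features $1,\dots,m$ form a forest. We attach its roots to an auxiliary node $0$. We write $pa(v)$ and $Ch(v)$ for the parent and the children of $v$. The sets $An(v)$ and $De(v)$ contain the ancestors and the descendants of a feature $v$, including $v$ and excluding $0$. The $j$-th cumulant tensor is $\kappa_j$, and $\mathbf e_v$ is a coordinate vector.

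**Definition 1 (Hierarchical dictionary model).** Let $A=[a_1,\dots,a_m]\in\mathbb R^{d\times m}$ have unit columns. Let the gates $b_v\sim\mathrm{Bernoulli}(p_v)$ with $0<p_v<1$, the magnitudes $w_v\ge1$, and the centered noise $\nu\in\mathbb R^d$ be jointly independent. Set $s_0=1$ and
$$
s_v=s_{pa(v)}b_v,\qquad x_v=s_vw_v,\qquad y=Ax+\nu .
$$
Write $\pi_v=\Pr(s_v=1)$ and $\bar w_v=\mathbb E w_v$.

The magnitudes may have different unknown laws. Binary features correspond to $w_v\equiv1$.

The code that the subtree of $v$ produces when $v$ is active is
$$
x^v=w_v\mathbf e_v+\sum_{c\in Ch(v)}b_cx^c .
$$
For $v=0$ we omit the first term, so $x^0=x$. Put $h_v=\mathbb E x^v$ and $g_v=Ah_v$.

**Measurement-error form.** With $\varepsilon_v=s_{pa(v)}(b_v-p_v)$ and $\eta_v=s_v(w_v-\bar w_v)$,
$$
s_v=p_vs_{pa(v)}+\varepsilon_v,\qquad x_v=\bar w_vs_v+\eta_v,\qquad
y=g_0+\sum_v\varepsilon_vg_v+\sum_v\eta_va_v+\nu .
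$$
Thus $g_v$ is the total effect of $s_v$ on $y$. The direct effects follow by triangular inversion:
$$
\bar w_va_v=g_v-\sum_{c\in Ch(v)}p_cg_c. \tag{1}
$$
At a leaf, the structural noise and the measurement error act in the same direction, as they do at the measured leaves of Yang et al. (2024). Unlike in their model, the noise terms are dependent, because they share gates.

**Example 1.** Let $c$ be a leaf child of $v$, with $a_c\perp a_v$ and $w_v=w_c=1$. Then
$$
s_v(a_v+b_ca_c)=s_v\big((a_v+a_c)+(1-b_c)(-a_c)\big).
$$
A second model, with parent direction $(a_v+a_c)/\sqrt2$ and child direction $-a_c$, therefore gives the same distribution. This is the counterpart of switching the center of a star. The second dictionary has coherence at least $1/\sqrt2$, so an incoherence assumption excludes it.

**Problem description.** Given independent copies of $y$, recover the forest and $(a_v,p_v,\bar w_v)_v$ up to relabeling. The number of features is unknown.

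## 3. Identification Analysis

### 3.1 Identification by Sparsity Alone

For a matrix $B$ with $d$ rows and any finite number of columns, let
$$
\mathrm{cost}(B)=\mathbb E\min\{\|z\|_0:Bz=y\}.
$$

**Proposition 1 (Ancestral equivalence).** Suppose that $\nu=0$, that each $w_v$ has a density, and that the atoms in $An(u)\cup An(v)$ are linearly independent for all $u,v$. Then $B$ minimizes the cost if and only if, for each $v$, it has a column
$$
\sum_{u\in An(v)}t_ua_u\qquad\text{with }t_v\ne0 .
$$
These columns are distinct for distinct $v$.

Sparsity thus determines the atoms of the roots, but leaves arbitrary absorption everywhere else, however wide $B$ is.

### 3.2 Assumptions

Fix $\gamma\in(0,1)$. The learner knows $\gamma$, a size parameter $n\ge\max\{8,m,d\}$, and a sparsity parameter $L\in[\log n,n]$. The constant $K$ below depends only on $\gamma$.

**Assumption 1 (Nondegenerate gates).** Every feature has $\pi_v\ge1/n$ and $p_v\le1-\gamma$.

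The first condition lets each feature appear in a polynomial sample. The second prevents a child from coinciding with its parent.

**Assumption 2 (Sparsity).** Every $w_v$ lies in $[1,L]$, and $\Pr(\|x\|_1>L)\le n^{-K}$.

**Assumption 3 (Incoherence and noise).** For $u\neq v$, we have $|\langle a_u,a_v\rangle|\le\mu:=L^{-K}$. For some $\sigma\le\min\{\mu,d^{-1/2}\}$ and all $t$, we have $\mathbb E e^{\langle t,\nu\rangle}\le e^{\sigma^2\|t\|^2/2}$.

### 3.3 Identification under Incoherence

**Theorem 1.** For every $\gamma\in(0,1)$, there are a constant $K$ and a randomized algorithm with the following guarantee. Under Assumptions 1–3, the algorithm uses $n^{O_\gamma(1)}$ samples and time. With probability at least $1-1/n$, up to relabeling:

(a) it returns the forest exactly;

(b) it returns every $a_v$, $p_v$ and $\bar w_v$ with error at most $n^{-2}$;

(c) the estimated atoms satisfy $\mathbf 1\{\langle\hat a_v,y\rangle>1/2\}=s_v$ for all $v$, with probability at least $1-1/n$ over a fresh sample.

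Part (c) gives a one-layer threshold encoder without absorption. A single tree may contain many more than $d$ features. Frequent and rare children may occur at the same node, and different subtrees may have identical parameters.

## 4. Algorithm

A *decoder* for $v$ is a test $\mathbf 1\{\langle u,y\rangle>\tau\}$ that differs from $s_v$ with probability at most $3n^{-K}$. The algorithm grows an ancestor-closed set $F\ni0$ of nodes whose parents and decoders are known. Each step uses fresh samples, labeled by the current decoders.

For a feature $v\in F$, we can estimate
$$
p_v=\Pr(s_v=1\mid s_{pa(v)}=1),\qquad
g_v=\mathbb E[y\mid s_v=1]-\mathbb E[y\mid s_{pa(v)}=1,s_v=0]. \tag{2}
$$
By (1), it suffices to find decoders for all features. We use the parameters
$$
\theta=L^{-40},\qquad \alpha=\frac{\gamma}{2L^2},\qquad \lambda_0=\frac{\gamma\theta}{2},\qquad \rho=\frac{(\lambda_0/2)^{J/2}}{J},
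$$
where $J=J(\gamma)$ is the constant of Lemma 4. A child $c$ is *frequent* if $p_c\ge\theta$, and *rare* otherwise.

### 4.1 Frequent Children

Fix $v\in F$. The unresolved part of the star at $v$ is
$$
\xi=w_v\mathbf e_v+\sum_{c\in Ch(v)\setminus F}b_cx^c. \tag{3}
$$
Its summands are independent and occupy disjoint blocks of coordinates. We call the first block the *center*; it is absent for $v=0$. Define
$$
\begin{aligned}
T_j={}&\kappa_j(y\mid s_v=1)-\kappa_j(y\mid s_{pa(v)}=1,s_v=0)\\
&-\sum_{c\in Ch(v)\cap F}\big[\kappa_j(y\mid s_v=1)-\kappa_j(y\mid s_v=1,s_c=0)\big],
\end{aligned}
$$
omitting the second term for $v=0$. Switching off a gate removes an independent summand, and cumulants are additive. Hence
$$
T_j=A^{\otimes j}\kappa_j(\xi)+\mathbf 1\{v=0\}\,\kappa_j(\nu). \tag{4}
$$

**Algorithm 1: Split$(v)$.**

1. Estimate $T_1,\dots,T_J$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat T_2$, padded with zeros. Set $i=1$.
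2. If $\hat\lambda_i<\lambda_0$, return "exhausted."
3. Choose $t\in[(1-\alpha^3/2)\hat\lambda_i,(1-\alpha^3/4)\hat\lambda_i]$ farthest from the spectrum of $\hat T_2$. Let $V$ be the span of the eigenvectors with eigenvalue above $t$, and let $\ell=\dim V$.
4. For $3\le j\le J$, draw independent standard Gaussian tensors $G_j\in V^{\otimes(j-2)}$. Form $M=\sum_j\hat T_j(G_j,\cdot,\cdot)$, restricted to $V$. Redraw until $\sum_j\|G_j\|_F^2\le4J\ell^J$ and the eigenvalues of $M$ are at least $\rho/(8\ell^2)$ apart. Abort after $n^2$ draws.
5. For each unit eigenvector $u$ of $M$, signed so that $\langle u,\hat T_1\rangle>0$, form the test $\mathbf 1\{\langle u,y\rangle>\alpha^2/2\}$. Discard any test that agrees with $s_v$ on an entire fresh batch.
6. Return the remaining tests. If there are none, set $i=2$ and go to step 2.

**Proposition 2.** With probability at least $1-n^{-4}$, Split$(v)$ either returns decoders for one or more distinct new children of $v$, or returns "exhausted." In the latter case, every child of $v$ outside $F$ is rare.

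### 4.2 Rare Children

A rare child contributes too little variance to stand out from the interference between atoms. However, once the frequent children are known, the truncated form of (1),
$$
\beta_v=g_v-\sum_{c\in Ch(v)\cap F}p_cg_c,
$$
is accurate enough to remove the known features from each sample. Put $\hat a_v=\hat\beta_v/\|\hat\beta_v\|$ and
$$
\tilde y=y-\sum_{v\in F\setminus\{0\}}s_v\langle\hat a_v,y\rangle\hat a_v .
$$
Two samples are *linked* if $\langle\tilde y,\tilde y'\rangle>1/2$. The *frontier* $\partial F$ is the set of nodes outside $F$ whose parents are in $F$.

**Algorithm 2: Link$(F)$.**

1. Draw $n^4$ pairs of samples and keep the linked pairs. If there are none, return "complete."
2. For each kept pair, let $\mathcal E$ be the event that a fresh sample is linked to both members. Estimate $\Pr(\mathcal E)$. Also estimate the probability $\varphi(\mathcal E)$ that two independent samples, each conditioned on $\mathcal E$, are not linked.
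3. Among the events with $\hat\varphi\le L^{-11}$, choose the one with the largest estimated probability.
4. Let $u$ be the average of $\tilde y$ over fresh samples in this event. Return $\mathbf 1\{\langle u,y\rangle>1/2\}$.

**Proposition 3.** Suppose that every frontier node is rare. With probability at least $1-n^{-4}$, Link$(F)$ returns "complete" if $\partial F=\emptyset$, and a decoder for a frontier node otherwise.

### 4.3 Model Recovery

**Algorithm 3.**

1. Start with $F=\{0\}$.
2. While some $v\in F$ is not exhausted, call Split$(v)$ and add the children it finds.
3. Call Link$(F)$. If it finds a node $c$, attach $c$ to the deepest node of $F$ that is active whenever $c$ is active in a fresh batch. Then return to step 2.
4. When Link returns "complete," compute the parameters from (2) and (1).

**Computational complexity.** There are at most $2m+1$ calls to Split and $m+1$ calls to Link. Each uses polynomially many samples, tensors of order at most $J$, and eigendecompositions to inverse-polynomial precision. The total cost is $n^{O_\gamma(1)}$.

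## 5. Application to Random Dictionaries

**Corollary 1.** For each $\gamma$, there is $c>0$ such that the following holds for all large $d$. Let the atoms be independent uniform unit vectors, and let $\nu=0$ or $\nu\sim N(0,I/d)$. Suppose that Assumption 1 holds with $n\le\exp(d^c)$, and that
$$
w_v\le W\ \text{ for all features},\qquad \mathbb E\|x^v\|_0\le k\ \text{ for all }v\in\{0,\dots,m\},\qquad Wk\le d^c .
$$
Then, with probability at least $1-1/n$ over the dictionary, the conclusion of Theorem 1 holds.

In particular, for every constant $C$, a hierarchy of $d^C$ features with frequencies at least $d^{-C}$ is learned in time polynomial in $d$. The permitted sparsity exponent $c$ does not depend on $C$.

## 6. Conclusion

In the hierarchical dictionary model, absorption can be avoided both statistically and computationally. Sparsity leaves each atom undetermined along its ancestors. Independent gates and incoherence remove this ambiguity in polynomial time.

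The result has limits. The exponents are large, and the permitted sparsity $d^c$ is well below the nearly $\sqrt d$ known for independent features. The proof does not cover mutually exclusive siblings or features with several parents. We have not tested the algorithm on network activations, and we make no claim about gradient training.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Every ancestor-closed set $S$ occurs as the support of $x$ with positive probability. Given $S$, the vector $y$ has a density on $U_S=\mathrm{span}\{a_v:v\in S\}$. Since $B$ has finitely many subsets of columns, almost surely every subset whose span contains $y$ has a span containing $U_S$. Thus
$$
\mathrm{cost}(B)\ge\mathbb E\dim U_S,
$$
with equality exactly when every $U_S$ is spanned by columns of $B$.

If $B$ has the stated columns, those indexed by $S$ span $U_S$, by triangularity. Conversely, if $U_{An(v)}$ is spanned by columns of $B$, one of them lies outside the proper subspace $U_{An(v)\setminus\{v\}}$ and has the stated form. If one column served both $u$ and $v$, linear independence would give $u\in An(v)$ and $v\in An(u)$, so $u=v$. ∎

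### A.2 Conventions

All implicit constants depend only on $\gamma$. Note that $2\le L\le n$. Batches have size $n^{K_1}$. We choose $K_1$ large, and then $K$ much larger. A quantity is *negligible* if these choices can make it at most $L^{-C}$ for any prescribed constant $C$. Multiplication by $L^{O(1)}$ preserves negligibility.

For any vector $u$ independent of $\nu$, Assumption 3 gives
$$
\Pr\big(|\langle u,\nu\rangle|>L^{-K/2}\|u\|\big)\le2e^{-L^K/2}\le2n^{-K}. \tag{5}
$$
It also gives $\Pr(\|\nu\|^2>\sigma^2(2d+3t))\le e^{-t}$ (Hsu et al., 2012). Taking $t=K\log n$ shows that $\Pr(\|\nu\|>L)\le n^{-K}$.

The algorithm uses $n^{O(K_1)}$ samples, decoder evaluations and inner products. By a union bound, we may therefore assume that every sample has $\|x\|_1\le L$ and $\|\nu\|\le L$, that every decoder evaluation is correct, and that no event in (5) that we use occurs.

Statistics computed with the true labels are averages of variables with variance $n^{O(1)}$, conditioned on events of probability $n^{-O(1)}$, or fixed-degree polynomials in such averages. By Chebyshev's inequality, we may assume that they all have error at most $n^{-C}$, for any prescribed $C$. These conventions fail with total probability at most $n^{-5}$.

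Since $\|x\|_1\le nL$ always, Assumptions 1 and 2 imply
$$
\mathbb E\big[\|x\|_1^j\mid s_i=1\big]\le L^j+(nL)^jn^{1-K}\le2L^j\qquad(0\le i\le m,\ j\le J). \tag{6}
$$
Given $s_v=1$, the vector $x^v$ is the restriction of $x$ to the subtree of $v$. Hence, if $\xi$ is $x^v$ or the vector in (3), and $q_i=\Pr(\xi_i\ne0)$, then
$$
\mathbb E\|\xi\|_1^j\le2L^j,\qquad \mathbb E\big[\xi_i\|\xi\|_1^{j-1}\big]\le2L^jq_i,\qquad \sum_iq_i\le2L. \tag{7}
$$
We also use the following consequence of incoherence:
$$
|\langle Az,Az'\rangle-\langle z,z'\rangle|\le\mu\|z\|_1\|z'\|_1. \tag{8}
$$

### A.3 Four Lemmas

**Lemma 1 (Decoding).** Let $z\ge0$ be supported on $De(c)$, with $z_c\ge2\tau>0$ and $\|z\|_1\le\tau L^{K/4}$. If $\|u-Az\|\le\tau/(4L)$, then $\mathbf 1\{\langle u,y\rangle>\tau\}$ is a decoder for $c$.

*Proof.* By Assumption 2, (5) and (8), except with probability $3n^{-K}$,
$$
|\langle u,y\rangle-\langle z,x\rangle|\le\tau/4+\tau L^{1-3K/4}+2\tau L^{-K/4}<\tau .
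$$
The value $\langle z,x\rangle$ is zero when $s_c=0$, and at least $2\tau$ when $s_c=1$. ∎

**Lemma 2 (Perron vector of a subtree).** Let $\Gamma_c=\mathrm{Cov}(b_cx^c)$, viewed as a matrix on $De(c)$. Its largest eigenvalue $\lambda$ lies in $[\gamma p_c,\,2L^2p_c]$ and has a unit eigenvector $f$ satisfying
$$
\alpha^2h_c\le f\le h_c/\alpha
$$
entrywise. In particular, $f_c\ge\alpha^2$ and $\|f\|_1\le2L/\alpha$. Every other eigenvalue is at most $(1-\alpha^3)\lambda$.

*Proof.* Write $p=p_c$ and $h=h_c$. We have
$$
\Gamma_c=p(1-p)hh^\top+p\Big(\mathrm{Var}(w_c)\mathbf e_c\mathbf e_c^\top+\sum_{c'\in Ch(c)}\Gamma_{c'}\Big).
$$
By induction, $\Gamma_c\ge\gamma p\,hh^\top>0$ entrywise. The Perron–Frobenius theorem therefore lets us take $f>0$. The $(c,c)$ entry gives $\lambda\ge\gamma p$. The trace and (7) give $\lambda\le2L^2p$, that is, $\gamma p\ge\alpha\lambda$.

Since the magnitudes are at least one, $\Pr(x^c_i\neq0)\le h_i$. By (7), row $i$ of $\Gamma_c$ therefore sums to at most $2L^2ph_i$. Hence
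$$
f_i=(\Gamma_cf)_i/\lambda\le h_i/\alpha .
$$
This gives $\langle h,f\rangle\ge\alpha$, and then
$$
f_i\ge\gamma p\,h_i\langle h,f\rangle/\lambda\ge\alpha^2h_i .
$$

Finally, $\Gamma_c\ge\gamma p\,hh^\top\ge\alpha^3\lambda ff^\top$ entrywise. The nonnegative matrix $\Gamma_c-\alpha^3\lambda ff^\top$ has the positive eigenvector $f$, so its spectral radius is $(1-\alpha^3)\lambda$. It agrees with $\Gamma_c$ on $f^\perp$, which proves the last claim. ∎

Fix $\xi$ and $(q_i)$ as in (7). Call a symmetric tensor $X$ of order $j\le J$ *$B$-dominated* if
$$
\sum_{i_2,\dots,i_j}|X_{i,i_2,\dots,i_j}|\le Bq_i\qquad\text{for all }i.
$$

**Lemma 3 (Reduction to orthogonal atoms).** There is a linear isometry $O:\mathbb R^m\to\mathbb R^d\oplus\mathbb R^m$ such that every $B$-dominated tensor $X$ satisfies
$$
\|A^{\otimes j}X-O^{\otimes j}X\|_F\le C_J\,BL^2\mu^{1/4}.
$$

*Proof.* Let $H=\{i:q_i\ge\sqrt\mu\}$, so that $|H|\le2L/\sqrt\mu$. Gershgorin's theorem gives $\|A_H^\top A_H-I\|\le2L\sqrt\mu<1$. On the coordinates in $H$, let $O$ be the polar factor of $A_H$. It differs from $A_H$ by at most $2L\sqrt\mu$ in operator norm. Map the other coordinates isometrically into the second summand.

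Write $X=X'+X''$, where $X'$ contains the entries whose indices all lie in $H$. The entrywise norm $\|X\|_1$ is at most $2BL$. The error on $X'$ is therefore at most $C_JBL^2\sqrt\mu$.

Every entry of $X''$ is at most $B\sqrt\mu$ in absolute value, so $\|X''\|_F^2\le2B^2L\sqrt\mu$. The columns of $A^{\otimes j}$ are unit vectors with coherence at most $\mu$. Hence
$$
\|A^{\otimes j}X''\|_F^2\le\|X''\|_F^2+4\mu B^2L^2.
$$
The triangle inequality completes the proof. ∎

**Lemma 4 (A gate is non-Gaussian).** There is $J=J(\gamma)\ge3$ with the following property. If a bounded random variable $Z$ has variance one and takes some value with probability at least $\gamma$, then $|\kappa_j(Z)|\ge1/J$ for some $3\le j\le J$.

*Proof.* Otherwise, there is a sequence of such variables, centered, whose cumulants of each order $j\ge3$ tend to zero. By the method of moments, the sequence converges in law to a standard Gaussian. The limit is continuous, so the distribution functions converge uniformly. This contradicts their jumps of size at least $\gamma$. ∎

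### A.4 Proof of Proposition 2

We use the Weyl and Davis–Kahan inequalities in the following form. Suppose that two symmetric matrices differ by $\epsilon$ in operator norm. Their ordered eigenvalues then differ by at most $\epsilon$. If $t$ is at distance $\Delta\ge2\epsilon$ from one spectrum, their spectral projectors above $t$ have equal rank and differ by at most a constant times $\epsilon/\Delta$.

**Reduction.** By (7) and the moment–cumulant formula, each $\kappa_j(\xi)$ is $L^{O(1)}$-dominated. On unit vectors, $\kappa_j(\nu)$ is at most a constant times $\sigma^j$, by Hölder's inequality and Assumption 3. Equation (4) and Lemma 3 now show that
$$
\hat T_j-O^{\otimes j}\kappa_j(\xi)\quad\text{is negligible on all tuples of unit vectors.} \tag{9}
$$
The matrix $\Gamma=\mathrm{Cov}(\xi)$ is block diagonal. Its blocks are the scalar $\mathrm{Var}(w_v)$, if $v\ne0$, and the matrices $\Gamma_c$ for $c\in Ch(v)\setminus F$. We regard $\mathbf e_v$ as the Perron vector of the center. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$.

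**The subspace $V$.** Consider first $i=1$. By Lemma 2, a frequent child has an eigenvalue of at least $\gamma\theta=2\lambda_0$. If the algorithm stops in step 2, no frequent child remains.

Suppose that it continues. Since $\operatorname{tr}\Gamma\le2L^2$, at most $8L^2/\lambda_0$ eigenvalues of $\hat T_2$ exceed $\lambda_0/2$. Thus $\ell\le L^{O(1)}$, and $t$ is at distance $L^{-O(1)}$ from the spectrum of $\hat T_2$.

Moreover, $t>(1-\alpha^3)\lambda_1$ and $t\ge\lambda_0/2$. By Lemma 2, the eigenspace of $\Gamma$ above $t$ is spanned by the Perron vectors $f_1,\dots,f_\ell$ of distinct blocks. By (9) and Davis–Kahan, $V$ has an orthonormal basis $u_1,\dots,u_\ell$ with each $\|u_r-Of_r\|$ negligible.

**Separating the blocks.** The variables $Z_r=\langle f_r,\xi\rangle$ are independent and have variance at least $\lambda_0/2$. By (9), the restriction of $\hat T_j$ to $V$ equals
$$
\sum_r\kappa_j(Z_r)\,u_r^{\otimes j}
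$$
up to an error of negligible Frobenius norm. Whenever the norm bound in step 4 holds, $M$ is therefore negligibly far from $\sum_r\zeta_ru_ru_r^\top$, where
$$
\zeta_r=\sum_{j=3}^J\kappa_j(Z_r)\,\langle G_j,u_r^{\otimes(j-2)}\rangle .
$$

The $\zeta_r$ are independent centered Gaussians. For a child block, $\Pr(Z_r=0)\ge\gamma$, so Lemma 4 shows that $\zeta_r$ has standard deviation at least $\rho$. At most one block is the center. Every difference $\zeta_r-\zeta_{r'}$ thus has standard deviation at least $\rho$.

With probability at least $7/8$, all these differences exceed $\rho/(4\ell^2)$ in absolute value. By Markov's inequality, the norm bound holds with probability at least $3/4$. Each draw is therefore accepted with probability at least $1/2$, and step 4 aborts with probability at most $2^{-n^2}$. On any accepted draw, Davis–Kahan shows that the eigenvectors of $M$ are negligibly far from the vectors $\pm u_r$.

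**The decoders.** For a child block with Perron eigenvalue $\lambda$, Lemma 2 gives
$$
\mathbb E Z_r\ge p_c\alpha^2\ge\alpha^2\lambda/(2L^2).
$$
For the center, $\mathbb EZ_r\ge1$. By (9) with $j=1$, step 5 chooses the correct signs.

The eigenvector equation and (7) show that $f_r$ is $(4L^2/\lambda_0)$-dominated. By Lemma 3, $\|Of_r-Af_r\|$ is negligible. Lemmas 1 and 2, with $\tau=\alpha^2/2$, now show that each test decodes the root of its block.

The center gives a decoder for $v$, which is discarded. A child $c$ has $\Pr(s_c\ne s_v)\ge\gamma/n$, so its decoder is kept.

**The case $i=2$.** If nothing is kept, then $\ell=1$ and the only block found was the center. In that case $\lambda_2$ is the largest eigenvalue among the child blocks, or zero if there are none. The argument applies again with $\lambda_2$ in place of $\lambda_1$. Either no frequent child remains and the algorithm stops, or $\ell\ge2$ and a child is returned. ∎

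### A.5 Proof of Proposition 3

By (8), any vector $z$ with $\|z\|_\infty\le\theta L$ and $\|z\|_1\le2L$ satisfies
$$
\|Az\|\le\sqrt{2\theta L^2+4\mu L^2}\le\sqrt3\,L^{-19}. \tag{10}
$$

**The links are correct.** By (1),
$$
\beta_v=\bar w_va_v+A\sum_{c\in Ch(v)\setminus F}p_ch_c .
$$
All children in this sum are rare and their subtrees are disjoint, so (10) applies. Since $\bar w_v\ge1$, we obtain $\|\hat a_v-a_v\|\le4L^{-19}$.

Let $\tilde x$ be $x$ with the coordinates in $F$ set to zero. At most $L$ features are active, $\|y\|\le2L$, and each $\langle a_v,y\rangle-x_v$ is negligible. Consequently,
$$
\|\tilde y-A\tilde x-\nu\|\le17L^{-17}. \tag{11}
$$
For two independent samples, (5), (8) and (11) give
$$
|\langle\tilde y,\tilde y'\rangle-\langle\tilde x,\tilde x'\rangle|<1/2.
$$

Let $R=\{c\in\partial F:s_c=1\}$. The product $\langle\tilde x,\tilde x'\rangle$ is zero if $R\cap R'=\emptyset$, and at least one otherwise. Thus two samples are linked exactly when their sets intersect. We use this condition to define $\mathcal E$ and $\varphi$ from now on. If $\partial F=\emptyset$, no pair is linked and the output is correct.

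**A good pair exists.** Otherwise, let $c_*$ maximize $\pi_c$ over $\partial F$, and write $\pi_*=\pi_{c_*}$. For distinct frontier nodes $c,c'$, the gate $b_{c'}$ is independent of $s_c$. Hence
$$
\Pr(c,c'\in R)\le\theta\pi_c\le\theta\pi_*. \tag{12}
$$
Two samples both contain $c_*$ with probability at least $n^{-2}$. Given this, by (6) and (12), they share another frontier node with probability at most
$$
\sum_{c\ne c_*}\Pr(c\in R\mid c_*\in R)^2\le2L\theta<1/2.
$$
Except with probability $e^{-n^2/2}$, some pair in step 1 therefore has $R'\cap R''=\{c_*\}$.

For any kept pair, put $U=R'\cup R''$. Then $|U|\le2L$ and $\Pr(\mathcal E)\ge1/n$. By (12),
$$
\Pr(|R\cap U|\ge2)\le2L^2\theta\pi_*. \tag{13}
$$
For the good pair, $\mathcal E$ contains $\{c_*\in R\}$, and the rest of $\mathcal E$ lies in the event in (13). Thus $\Pr(\mathcal E)\ge\pi_*$ and $\varphi(\mathcal E)\le4L^2\theta$, so this pair passes the test in step 3. The selected event consequently satisfies
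$$
\Pr(\mathcal E)\ge\pi_*/2,\qquad\varphi(\mathcal E)\le L^{-10}.
$$

**The selected event isolates one node.** For $c\in U$, let $t_c=\Pr(R\cap U=\{c\}\mid\mathcal E)$. By (13), $\sum_ct_c\ge1-4L^2\theta$.

Draw two independent samples conditioned on $\mathcal E$. If they meet $U$ in different singletons, then they are either unlinked or share a node outside $U$. By (6) and (12),
$$
\sum_{c\ne c'}t_ct_{c'}
\le\varphi+\frac{1}{\Pr(\mathcal E)^2}\sum_{c\neq c'}\sum_{i\notin U}\Pr(c,i\in R)\Pr(c',i\in R)
\le\varphi+32L^3\theta .
$$
It follows that
$$
\max_ct_c\ge\sum_ct_c^2\ge1-\varphi-40L^3\theta\ge1-L^{-9}.
$$

Let $c$ attain the maximum. Since $t_c>0$, the node $c$ lies in both $R'$ and $R''$. Therefore $\{s_c=1\}\subseteq\mathcal E$ and $\Pr(s_c=0\mid\mathcal E)\le L^{-9}$. Together with (6) and Assumption 2, this gives
$$
\big\|\mathbb E[\tilde x\mid\mathcal E]-\mathbb E[\tilde x\mid s_c=1]\big\|_1\le3L^{-8}+\text{negligible}.
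$$

**The decoder.** By (6) and (12), $\mathbb E[\tilde x\mid s_c=1]=h_c+z$, where $z$ satisfies the hypotheses of (10). The noise is centered and independent of $\mathcal E$. Using (10) and (11), we conclude that
$$
\|u-Ah_c\|\le4L^{-8}\le1/(8L).
$$
Lemma 1, applied to $h_c$ with $\tau=1/2$, shows that the output is a decoder for $c$. ∎

### A.6 Proof of Theorem 1

There are at most $3m+2$ subroutine calls. With probability at least $1-1/n$, all of them succeed and the conventions of Appendix A.2 hold.

By Proposition 2, every frontier node is rare whenever Link is called. By Proposition 3, Link then finds a frontier node $c$, unless $F$ is complete.

Every ancestor of $c$ is active whenever $c$ is. Any other feature $v\in F$ has $\Pr(s_c=1,s_v=0)\ge\gamma/n$, because $b_v$ is independent of $s_c$. Step 3 therefore assigns the correct parent. Induction proves (a).

All labels are now correct, so the quantities in (2) can be estimated to any prescribed inverse-polynomial accuracy. Equation (1), with $\|a_v\|=1$ and $\bar w_v\ge1$, gives (b).

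For (c), apply Lemma 1 with $z=\mathbf e_v$ and $\tau=1/2$, using $n^{-2}\le1/(8L)$. Then take a union bound over $v$. ∎

### A.7 Proof of Corollary 1

Let $D$ be the height of node $0$. Assumption 1 gives $D\le\gamma^{-1}\log n$. Put
$$
N_v=\|x^v\|_0,\qquad t=1/(ekD),\qquad \psi_v=\log\mathbb Ee^{tN_v}.
$$
By independence,
$$
\psi_v\le t\,\mathbf 1\{v\ne0\}+\sum_{c\in Ch(v)}p_c(e^{\psi_c}-1).
$$
Since $e^\psi-1\le(1+1/D)\psi$ on $[0,1/D]$, induction on the height gives
$$
\psi_v\le t\,(1+1/D)^{\mathrm{height}(v)}\,\mathbb EN_v\le1/D .
$$
Markov's inequality then yields Assumption 2 with $L=eWkD(1+K\log n)=O(d^{3c})$.

With probability at least $1-1/n$, independent uniform unit vectors have coherence $O(\sqrt{\log n/d})$. Take $c=1/(10K)$, so that $L^K=O(d^{3/10})$. For large $d$, Assumption 3 holds and $\log n\le L\le n$. Theorem 1 applies. ∎

## References

Agarwal, A., Anandkumar, A., Netrapalli, P. (2017). A clustering approach to learning sparsely used overcomplete dictionaries. *IEEE Transactions on Information Theory*.

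Arora, S., Ge, R., Ma, T., Moitra, A. (2015). Simple, efficient, and neural algorithms for sparse coding. *COLT*.

Arora, S., Ge, R., Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.

Awasthi, P., Vijayaraghavan, A. (2018). Towards learning sparsely used dictionaries with arbitrary supports. *FOCS*.

Barak, B., Kelner, J., Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*.

Bussmann, B., Nabeshima, N., Karvonen, A., Nanda, N. (2025). Learning multi-level features with Matryoshka sparse autoencoders. *ICML*.

Chanin, D., et al. (2024). A is for absorption: Studying feature splitting and absorption in sparse autoencoders. arXiv:2409.14507.

Dorrell, W. (2026). How optimality structures sparse dictionaries: Theory for interpreting SAE representations. arXiv:2606.02385.

Garfinkle, C., Hillar, C. (2019). On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Transactions on Signal Processing*.

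Goyal, N., Vempala, S., Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC*.

Hsu, D., Kakade, S., Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*.

Jenatton, R., Mairal, J., Obozinski, G., Bach, F. (2011). Proximal methods for hierarchical sparse coding. *JMLR*.

Peng, K., Kleinberg, J., Garg, N. (2026). A testable theory of atomic features. arXiv:2610.05794.

Plascencia, A. D. (2026). A dominant diffuse phase in the sparse autoencoder phase diagram. arXiv:2609.10299.

Yang, Y., Nafea, M., Kiyavash, N., Zhang, K., Ghassami, A. (2024). Causal discovery in linear models with unobserved variables and measurement error. arXiv:2407.19426.

Zhang, J., He, P., Yuan, Y., Hu, H., Jiao, S. (2026). HiPACE: Hierarchical phase-boundary analysis and controlled evaluation of feature absorption in sparse autoencoders. arXiv:2609.29551.
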